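# Binning Is Another Guessing Order

Claude

*Autonomous unpublished manuscript*

### A Short Proof of the Precision-and-Cost Theorem for the Quantum Speedup Exponent under Product Advice

**Abstract.** The advantage of quantum over classical key guessing is measured by an exponent $s$, a ratio of logarithmic guessing moments. For product advice on $m$ coordinates, Schubert, Paskarbeit, Kramer, Seifert and Margraf compute $s$ by rounding log-probabilities to a grid of width $\eta$. Under several analytic hypotheses they bound the error linearly in $\eta$, using saddle points, an explicit local limit theorem and a reversed-hazard estimate. We replace that analysis by one exchange inequality. It gives their scaling law for every product distribution and every $\eta$, with a smaller constant, and it gives a closed-form error certificate. We also reprove their cost bound (bounded alphabets, $\sqrt m\,\eta=O(1)$), the validity of their certificate and, under their hypotheses, its size. The roundoff bound is proved for their tilted FFT method when $m\eta^2=O(\log m)$, and for direct convolution at every $\eta$.

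## 1 Introduction

An attacker who knows a distribution $P$ for a secret key tries the likely candidates first. If the key has position $G$ in that list, the classical cost is $\mathbb E_P[G]$. Montanaro [2] showed that the quantum cost is $\Theta(\mathbb E_P[\sqrt G])$. The ratio $s$ of the logarithms of these moments measures the speedup, and Bashiri et al. [3] bounded it by Rényi entropies.

Schubert et al. [1] compute $s$ for product distributions by rounding and convolving. Their main theorem [1, Thm. 5.1] certifies the result, bounds its error and derives the running time. Its proof controls how far rounding moves the rank of each key. This requires the growth rate of a lattice distribution function at every level above the entropy, which is the source of most of the work and most of the hypotheses.

Individual ranks need not be controlled. The rounded estimator is itself the exact cost of a guessing strategy, namely guessing in the rounded order. That strategy never puts a key ahead of one that is more than $e^{m\eta}$ times as likely. We show that this property alone limits its $\rho$-th moment, for $0<\rho\le1$, to $e^{\rho m\eta}$ times the optimum.

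**Contributions and roadmap.** Section 2 fixes notation. Section 3 proves the exchange inequality, and Section 4 states the theorem. Section 5 derives the scaling law and the validity of both certificates. Section 6 treats cost and roundoff, where a single cutoff on the input symbols replaces the concentration bounds for partial convolutions in [1]. Appendix A proves a perturbation lemma. Appendix B determines the size of the original certificate. It is the only place where Fourier analysis or a lattice hypothesis appears, and it can be skipped if the closed-form certificate is used. No result of [1] is assumed.

**Related work.** The estimator, the rank windows, the ratio identity, the two exponential tilts and the FFT merge tree are taken from [1]. Convolving histograms of log-probabilities is established in key-rank estimation [4], and rounded weights underlie the quantum search of Martin et al. [5].

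Guessing in the wrong order is studied as *mismatched guesswork*. Sundaresan's bounds [6] carry a slack that does not vanish with the mismatch, and those of Salamatian et al. [7] are asymptotic. Mariona et al. [8] bound the additive loss in the first moment by total variation distance.

Our inequality uses the threshold comparison familiar from the Neyman–Pearson lemma. Comparing an imperfect strategy with a slowed-down optimum is the idea of speed augmentation in scheduling [9].

## 2 Setup and the exponent

**The guessing problem.** Let $K=\prod_{i=1}^mA_i$, with $N=|K|\ge2$ and input size $B_{\rm in}=\sum_i|A_i|$. The advice $P=\prod_ip_i$ has positive marginals. Its surprisal is $S=-\ln P=\sum_is_i$, where $s_i=-\ln p_i$.

An *order* is a bijection $K\to\{1,\dots,N\}$, and $G$ is an order by nonincreasing probability. Put
$$f(\rho)=\ln\mathbb E_P[G^\rho],\qquad s=f(1)/f(\tfrac12).$$
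Jensen's inequality gives $s\ge2$. From Section 4 on, $\rho\in\{\frac12,1\}$.

**Entropies.** Let $H_a$ be the Rényi entropy of $P$, which is nonincreasing in $a$. Put $\bar H_a=H_a/m$ and $\ell=1+\ln N$. Arıkan's inequality [10] states that
$$\rho\,(H_{1/(1+\rho)}-\ln\ell)\le f(\rho)\le\rho H_{1/(1+\rho)}.\tag{1}$$

**Cost model.** As in [1], we count word operations. Elementary functions and sums $\sum_{a<r\le b}r^\rho$ cost $O(1)$ at working precision (long sums are evaluated by Euler–Maclaurin). The unit roundoff is $u$, and poly denotes a fixed polynomial in $B_{\rm in}$, $1/\eta$ and the word length $\log(1/u)$. The notation $\widetilde O$ hides logarithmic factors.

## 3 The exchange inequality

**Lemma 1 (nearly sorted orders).** *Let $\kappa\ge1$, and let $G'$ be an order such that $G'(x)<G'(y)$ implies $P(y)\le\kappa P(x)$. Then for $0<\rho\le1$,*
$$\mathbb E_P[G^\rho]\le\mathbb E_P[G'^\rho]\le\kappa^\rho\,\mathbb E_P[G^\rho].$$

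*Proof.* No $k$ keys carry more mass than the first $k$ keys of $G$. This gives the left inequality.

For the right one, let $V$ be uniform on $(0,1)$ and independent of the key, and put $R=\lceil\kappa(G-V)\rceil$. We claim that $\Pr[G'\le k]\ge\Pr[R\le k]$ for every integer $k\ge1$. We may assume $k\le N$.

Let $A=\{G'\le k\}$ and $\theta=\min_AP$, so that $P\le\kappa\theta$ outside $A$. For a key $x$, the probability $b(x)=\Pr[R\le k\mid x]$ is the length of $(G(x)-1,G(x))\cap(0,k/\kappa]$. Hence $\sum_xb(x)\le k/\kappa$, and
$$\Pr[G'\le k]-\Pr[R\le k]=\sum_{A}P\,(1-b)-\sum_{K\setminus A}P\,b\ \ge\ \theta\Big(k-\kappa\sum_Kb\Big)\ge0.$$
This proves the claim, and so $\mathbb E[G'^\rho]\le\mathbb E[R^\rho]$.

Given $G$, the variable $y=\kappa(G-V)$ is uniform on an interval of length $\kappa$ and has mean $\kappa G-\kappa/2$. The function $\lceil y\rceil-y$ is at most $1$ and integrates to $\frac12$ over any unit interval. Its mean is therefore at most $1-\frac1{2\kappa}\le\frac\kappa2$. Thus $\mathbb E[R\mid G]\le\kappa G$, and concavity gives $\mathbb E[R^\rho\mid G]\le(\kappa G)^\rho$. ∎

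## 4 Binning: the estimator and the theorem

**The estimator.** Round strictly upward, $\tilde s_i=\eta(\lfloor s_i/\eta\rfloor+1)$, and put $\tilde S=\sum_i\tilde s_i$ and $w=m\eta$. Then $0<\tilde S-S\le w$. For $t\in\eta\mathbb Z$ let
$$M(t)=\#\{x:\tilde S(x)\le t\},\qquad\tilde\pi(t)=P[\tilde S=t].$$
Let $\mathcal A(a,b)$ be the mean of $r^\rho$ over the integers $a<r\le b$, with $\mathcal A(b,b)=b^\rho$. Write $\mathcal A_t=\mathcal A(M(t-\eta),M(t))$. The estimator of [1] is
$$f_\eta(\rho)=\ln\sum_t\tilde\pi(t)\mathcal A_t,\qquad s_\eta=f_\eta(1)/f_\eta(\tfrac12).$$

**Two certificates.** The *window certificate* of [1, Prop. 6.8] is defined as follows. Let $D(t)$ be the maximum of $\ln(M(v+w)/M(v))$ over grid points $t-w\le v<t$, and set
$$\begin{aligned}
\mathrm{lo}(t)&=\max\{M(t-w)^\rho,\ 1,\ \mathcal A_te^{-\rho D(t)}\},\\
\mathrm{hi}(t)&=\min\{M(t+w)^\rho,\ e^{\rho t},\ \mathcal A_te^{\rho D(t)}\}.
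\end{aligned}$$
The third entries are omitted if $M(t-w)=0$. With
$$E_\rho=\max\Big\{f_\eta(\rho)-\ln\sum_t\tilde\pi(t)\,\mathrm{lo}(t),\ \ \ln\sum_t\tilde\pi(t)\,\mathrm{hi}(t)-f_\eta(\rho)\Big\},$$
the window certificate $B$ and our *closed-form certificate* $B^*$ are
$$B=\frac{E_1+s_\eta E_{1/2}}{f_\eta(\frac12)-E_{1/2}},\qquad B^*=\frac{s_\eta w}{2f_\eta(\frac12)-w}.\tag{2}$$
Each is read as $\infty$ unless its denominator is positive.

> **Algorithm 1 (the refinement schedule of [1]).** Given a target $\delta$ and a starting width $\eta_0$:
> 1. Compute $s_\eta$ and a certificate $b$ at $\eta=\eta_0$.
> 2. If $b>\delta$, recompute at $\eta=\eta_0\delta/b$.
> 3. While the certificate exceeds $\delta$, halve $\eta$ and recompute.

Below, (H) denotes the part of the hypotheses of [1, Thm. 6.6] that is listed in Appendix B. It is used only for the size of $B$.

**Theorem 2 (precision and cost).** *Put $C(s)=(2+s)/\bar H_{2/3}$ and $\varepsilon_m=\ln\ell/(2f_\eta(\frac12))$.*

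*(i) Guarantee. For every product advice and every $\eta>0$, we have $|s_\eta-s|\le\min\{B,B^*\}$.*

*(ii) Scaling. For every product advice and every $\eta>0$,*
$$\boxed{\ |s_\eta-s|\le\frac{s}{\bar H_{2/3}}\,\eta\,(1+\varepsilon_m)\le C(s)\,\eta\,(1+\varepsilon_m).\ }$$
*If $m\eta\le f(\frac12)$, then $C(s)\eta/8\le B^*\le2C(s)\eta(1+\varepsilon_m)$. Under (H), $B=O(C(s)\eta)$, also with truncated merges that lose tilted mass at most $\eta^2/\ell$.*

*(iii) Cost. Let the alphabets be bounded, $\sqrt m\,\eta_0=O(1)$ and $\delta=O(C(s)\eta_0)$. Suppose that Algorithm 1 uses either*

- *the closed-form certificate, with $f(\frac12)\ge\max\{m\eta_0,\ln\ell\}$, or*
- *the window certificate, with (H) holding at the widths visited.*

*Then it stops at width $\Theta(\delta/C(s))$ after $\widetilde O(mC(s)/\delta)$ operations, whatever the range of the surprisals.*

*(iv) Roundoff. Floating-point evaluation adds an error $O(u\,\mathrm{poly}\,(1+s_\eta)/f_\eta(\frac12))$, provided $u\,\mathrm{poly}\le\frac12\min\{1,f_\eta(\frac12)\}$. This holds for the tilted FFT engine if $m\eta^2=O(\log m)$, and for direct convolution at every $\eta$. Interval arithmetic gives a rigorous enclosure of $s$.*

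The condition on $\delta$ only excludes a starting width that is already finer than needed. For large $m$, (H) and (1) imply the condition on $f(\frac12)$ in (iii). Since that condition does not involve $\delta$, the closed-form certificate has no analogue of the atom-spacing floor in [1].

Our $\varepsilon_m$ is the last of the five terms that bound the correction in [1]. The regularity conditions of [1, Cor. 6.7] ask for bounded alphabets, per-coordinate surprisal ranges at most $c$, and total range $\Theta(m)$. Under them, $\Omega(m)$ coordinates have $\max p_i\le1/(1+e^{-c})$. Hence $H_{2/3}=\Omega(m)$, and (1) and (3) below give $\varepsilon_m=O(\log m/m)$, in place of $O(m^{-1/2})$.

## 5 Accuracy of the estimator

### 5.1 The scaling law and the closed-form certificate

Let $G_\eta$ list the keys by increasing $\tilde S$, with ties broken uniformly at random. A key on level $t$ has expected $\rho$-th power of rank $\mathcal A_t$. Therefore $f_\eta(\rho)=\ln\mathbb E[G_\eta^\rho]$, and in particular $s_\eta\ge2$.

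If $x$ precedes $y$, then $S(x)<\tilde S(x)\le\tilde S(y)\le S(y)+w$. So Lemma 1 applies with $\kappa=e^w$ to every outcome of the tie-breaking, and
$$0\le e_\rho:=f_\eta(\rho)-f(\rho)\le\rho w.\tag{3}$$
The definitions of $s$ and $s_\eta$ give
$$s_\eta-s=\frac{e_1-s\,e_{1/2}}{f_\eta(\frac12)}=\frac{e_1-s_\eta e_{1/2}}{f(\frac12)}.\tag{4}$$

The first numerator lies in $[-sw/2,\,w]$. Since $s\ge2$, we get $|s_\eta-s|\le sw/(2f_\eta(\frac12))$. By (1) and (3),
$$m\bar H_{2/3}\le2f_\eta(\tfrac12)+\ln\ell=2f_\eta(\tfrac12)(1+\varepsilon_m).\tag{5}$$
This proves the boxed scaling law.

The second numerator in (4) is likewise at most $s_\eta w/2$ in absolute value, and $f(\frac12)\ge f_\eta(\frac12)-w/2$. This proves $|s_\eta-s|\le B^*$.

Now let $w\le f(\frac12)$. Then (4) gives $s/2\le s_\eta\le s+1$. By (1) and (3), the denominator of $B^*$ lies between $f_\eta(\frac12)$ and $2m\bar H_{2/3}$. Together with (5) and $2s\ge2+s$, this gives both bounds on $B^*$ in (ii).

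### 5.2 Validity of the window certificate

We have $M(t-\eta)^\rho\le\mathcal A_t\le M(t)^\rho$. Taking $v=t-w$ and $v=t-\eta$ in the definition of $D(t)$ therefore gives
$$\mathrm{lo}(t)=\max\{M(t-w),1\}^\rho,\qquad\min\{M(t+w-\eta),e^t\}^\rho\le\mathrm{hi}(t)\le M(t+w)^\rho.\tag{6}$$

Let $\tilde S(x)=t$, so that $t-w\le S(x)<t$. Every key with $\tilde S\le t-w$ is more likely than $x$. Every key at least as likely as $x$ has $\tilde S<t+w$. Also $1\le G(x)\le1/P(x)\le e^t$. By (6), $\mathrm{lo}(t)\le G(x)^\rho\le\mathrm{hi}(t)$.

Averaging under $P$ gives $|e_\rho|\le E_\rho$. The second form of (4) then gives $|s_\eta-s|\le B$.

## 6 The stable engine and its cost

**The tilts.** Put $\alpha=1/(1+\rho)$, so that $1-\alpha=\alpha\rho$. Following [1], consider the product probability laws
$$q(x)=e^{-\alpha\tilde S(x)}/Z,\qquad q'(x)=P(x)e^{\alpha\rho\tilde S(x)}/Z'.$$
The normalizers are products over the coordinates and satisfy $Z\le Z'\le e^wZ$. Write $q(t)$ and $q'(t)$ for the resulting laws of $\tilde S$. They determine the estimator through
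$$\tilde\pi(t)=Z'e^{-\alpha\rho t}q'(t),\qquad\mathcal M(t):=\frac{M(t)}{Ze^{\alpha t}}=\sum_{j\ge0}e^{-\alpha j\eta}q(t-j\eta)\in[q(t),1].\tag{7}$$
The array $\mathcal M$ is computed in one sweep, since $\mathcal M(t)=e^{-\alpha\eta}\mathcal M(t-\eta)+q(t)$.

**Lemma 3 (perturbation).** *Replace $q(\cdot)$ and $q'(\cdot)$ by nonnegative arrays on at most $L$ levels, with 1-norm errors at most $\epsilon\le1$. Recover $\tilde\pi$ and $M$ from (7), rounding $M$ to the nearest integer. Then $e^{f_\eta(\rho)}$ has relative error at most $11\,\epsilon\sqrt L\,\ell^2\,\Gamma^{3/2}$, where $\Gamma=e^{m\eta^2}$.*

The proof is in Appendix A.

**The merge.** In each coordinate, delete the symbols with $\tilde s_i>\min\tilde s_i+T$, where $T=2\eta+2\ln(B_{\rm in}/\epsilon)$. Since $\alpha\ge\frac12$, each deleted symbol has weight at most $e^{\eta-T/2}$ under either tilt. So each law loses mass at most $\epsilon$.

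The remaining $m$ vectors have length at most $T/\eta+1$. Convolving them by FFT along a balanced binary tree gives $L\le mT/\eta+1$ levels at cost $\widetilde O(B_{\rm in}+mT/\eta)$. The surprisal range does not enter.

*Proof of Theorem 2.* Section 5 proves (i) and (ii), except for the size of $B$, which is Lemma 5 in Appendix B.

(iii) Here $\Gamma=O(1)$ at every width visited. By Lemma 3, we can choose $\epsilon\le\eta^2/\ell$, inverse polynomial in $m/\eta$, so that the deletion lowers each $f_\eta(\rho)$ by at most $w/4$. A run then costs $\widetilde O(m/\eta)$.

By (3), the computed logarithmic moments are still within $\rho w$ of $f(\rho)$. For the closed-form certificate, the run accounts for the deletion by reporting the first formula in (2) with $E_\rho=\rho w$. This is valid by (4) and is within a constant factor of $B^*$.

By (ii) or Lemma 5, the reported bound is thus $\Theta(C(s)\eta)$ for either certificate. If step 1 succeeds, then $\eta_0=\Theta(\delta/C(s))$. Otherwise step 2 moves to a width of this order, and $O(1)$ halvings finish.

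(iv) Take $\epsilon=u$. A radix-2 FFT of length $n$, with weights accurate to $O(u)$, has relative 2-norm error $O(u\log n)$ [11, Thm. 24.2]. Vectors of bounded 1-norm have bounded transforms, so each convolution adds a 1-norm error $O(u\sqrt L\log L)$.

Since $\|a*b\|_1\le\|a\|_1\|b\|_1$, the errors at the $2m-1$ nodes accumulate to $u\,\mathrm{poly}$. Setting negative entries to zero does not increase them. Any further truncation of mass $u$, such as that in [1], is absorbed in the same way. The sweep for $\mathcal M$, the final positive sum, and $\ln Z$ and $\ln Z'$ contribute errors of the same order. When $\Gamma$ is polynomial in $m$, Lemma 3 gives error $u\,\mathrm{poly}$ in each $f_\eta(\rho)$.

For arbitrary $\eta$, convolve the untilted arrays directly, storing exponents separately and summing pairwise. Only sums and products of nonnegative numbers occur, so every $\tilde\pi(t)$ and $M(t)$ has relative error $u\,\mathrm{poly}$. Inequality (9) in Appendix A and the bound $\mathcal A(a,b)\ge b^\rho/2$ carry this over to $e^{f_\eta(\rho)}$.

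In both cases, the ratio identity (4), applied to the computed moments, gives the stated error. Finally, $s_\eta$ and its certificates are finite formulas, so by (i) their evaluation in interval arithmetic encloses $s$. ∎

**Remark 4 (coarse bins).** In [1] the roundoff bound is stated for the tilted engine without a restriction on $\eta$. We do not prove it in that form, because the two tilts can drift apart. For $p_i=(0.8,0.2)$ and $\eta=\rho=1$, the laws $q'$ and $q$ have means near $1.29m$ and $1.38m$. The normalized moment is then at most $\sum_tq'(t)\sum_{v\le t}q(v)=e^{-\Omega(m)}$, which a normwise FFT estimate cannot resolve. This is why (iv) uses direct convolution for such widths. They lie outside the regime $\sqrt m\,\eta=O(1)$ of the cost claim in [1].

## 7 Conclusion

Rounding the surprisals produces a guessing order that is sorted up to a factor $e^{m\eta}$. By Lemma 1, its logarithmic moments exceed the optimal ones by at most $\rho m\eta$. The scaling law and a matching certificate follow for all product advice. The analytic hypotheses of [1] are used only to show that the window certificate is also small.

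## A Proof of the perturbation lemma

**The two tilts are close.** In each coordinate, $q_i'/q_i$ lies in $[e^{-\eta},e^\eta]$ and has mean $1$ under $q_i$. Its second moment is therefore at most $1+\sinh^2\eta\le e^{\eta^2}$. The same holds with the two laws exchanged. Multiplying over the coordinates and using Cauchy–Schwarz gives
$$\sum_t\frac{q'(t)^2}{q(t)}\le\Gamma,\qquad\mathbb E_{q'}\phi\ge\frac{(\mathbb E_q\phi)^2}{\Gamma}\quad\text{for }0\le\phi\le1.\tag{8}$$

**The normalized moment is not small.** Write $e^{f_\eta(\rho)}=Z'Z^\rho J$, where
$$J=\sum_tq'(t)h(t),\qquad h(t)=(Ze^{\alpha t})^{-\rho}\mathcal A_t\le1.$$
Then $J=\mathbb E_{q'}[Y^\rho]$ for $Y(x)=q(x)G_\eta(x)\le\mathcal M(\tilde S(x))\le1$. We have $\mathbb E_q[1/Y]=\sum_{r\le N}1/r\le\ell$, so Jensen's inequality gives $\mathbb E_q[Y^\rho]\ge1/\ell$. By (8), $J\ge1/(\Gamma\ell^2)$. We also note that $\max\mathcal M\ge1/\ell$.

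**Block means are Lipschitz.** For integers $0\le a\le b$ and $0\le\hat a\le\hat b$ with $b\ge1$,
$$|\mathcal A(\hat a,\hat b)-\mathcal A(a,b)|\le2\big(|\hat a-a|+|\hat b-b|\big)\,b^{\rho-1}.\tag{9}$$
Indeed, $y^\rho-x^\rho\le(y-x)y^{\rho-1}$ for $0\le x\le y$. So adding a term at either end of a block changes its mean by at most $r^{\rho-1}$, where $r$ is the upper end of the enlarged block. Move the two ends one step at a time, moving the lower end while the upper end equals $\max\{b,\hat b\}$. If $\hat b<b$, use $\sum_{\hat b<r\le b}r^{\rho-1}\le(b^\rho-\hat b^\rho)/\rho\le2(b-\hat b)b^{\rho-1}$.

**Conclusion.** Let hats denote perturbed values. Rounding at most doubles the distance to an integer, so both ends of block $t$ move by at most $2\epsilon Ze^{\alpha t}$. Hence $\hat h\le3$. On occupied levels, (9) gives
$$|\hat h(t)-h(t)|\le8\epsilon\,\mathcal M(t)^{\rho-1}\le8\epsilon\,q(t)^{-1/2}.$$
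Summing over the $L$ stored levels, and using Cauchy–Schwarz and (8),
$$|\hat J-J|\le3\epsilon+8\epsilon\sum_{t\text{ stored}}\frac{q'(t)}{\sqrt{q(t)}}\le11\epsilon\sqrt{L\Gamma}.$$
Dividing by $J$ proves Lemma 3. ∎

## B The size of the window certificate

**Hypotheses.** Under the law proportional to $e^{-a\tilde S}$, let $\tilde S$ have mean $\mu(a)$ and variance $\sigma^2=\sum_i\sigma_i^2$. Let $\psi_i$ be the characteristic functions of the centered $\tilde s_i$, and let $\beta$ be the sum of their third absolute moments. Define $a_H$ by $\mu(a_H)=H_1$, and put
$$\theta_1=\min\Big\{\frac{3\sigma^2}{2\beta},\frac{\sqrt3}{2\max_i\sigma_i}\Big\},\qquad\Lambda=\min_{\theta_1\le|\theta|\le\pi/\eta}\ \sum_i\big(1-|\psi_i(\theta)|^2\big).$$
Hypothesis **(H)** asks, for fixed $\varepsilon_0,g,\lambda>0$ and $m\to\infty$, that

- $\sqrt m\,\eta\le\varepsilon_0$, $\ \bar H_{2/3}-\bar H_1\ge g$, and $\ln\ell+\ln(1/\eta)=o(m)$;
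- $\Lambda\ge\lambda m$ and $e^{-\Lambda/2}\le\eta/\sigma$ for all $a\in[0,a_H]$.

All of these are assumed in [1, Thm. 6.6]. The last inequality comes from one summand of its small-error condition. Constants below may depend on $\varepsilon_0,g,\lambda$.

**Truncated runs.** A truncated merge returns arrays below $q$ and $q'$, with known mass deficits $\epsilon_1,\epsilon_2\le\epsilon$. Let $\hat M$ and $\hat\pi$ be the recovered arrays. As in [1], lo is formed from $\hat M\le M$, and hi from
$$M^+(t)=\min\{N,\hat M(t)+\epsilon_1Ze^{\alpha t}\}\ge M(t).$$
Both are summed against $\hat\pi$, and $\epsilon_2Z'\max_te^{-\alpha\rho t}\mathrm{hi}(t)$ is added to the upper sum.

The relations (6) hold for any nondecreasing array, so by (7) the bracket of Section 5.2 remains valid. Above the stored levels, $e^{-\alpha t}M^+(t+w)$ is nonincreasing, so a single value bounds that part of the maximum.

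We assume $\epsilon\le\eta^2/\ell$. The choice $\epsilon=(m/\eta)^{-A}$ of [1], with $A$ large, satisfies this when $\ln N$ is polynomial in $m$. The truncation analysis there makes the same assumption on $N$.

**Lemma 5.** *Under (H), $B=O(C(s)\eta)$, with or without such truncation. For bounded alphabets, $B=\Theta(C(s)\eta)$.*

*Proof.* **Step 1: the variance.** Let $\xi,\xi'$ be independent copies of a centered $\tilde s_i$. Their difference lies in $\eta\mathbb Z$, so
$$2\eta\sigma_i^2\le\mathbb E|\xi-\xi'|^3\le\mathbb E\big[(\xi-\xi')^2(|\xi|+|\xi'|)\big]\le4\,\mathbb E|\xi|^3.$$
Hence $\theta_1\le3/\eta$, and $\theta_1$ lies in the band defining $\Lambda$. Since $1-|\psi_i(\theta)|^2\le\sigma_i^2\theta^2$, we get $\sigma^2\theta_1^2\ge\lambda m$. Thus on $[0,a_H]$,
$$\beta/\sigma^3=O(m^{-1/2}),\qquad\Big|\frac{d}{da}\frac1\sigma\Big|\le\frac{\beta}{2\sigma^3}=O(m^{-1/2}).$$

The convex function $\zeta(a)=\ln\sum_xe^{-a\tilde S(x)}$ has $\zeta'=-\mu$ and $\zeta''=\sigma^2$. It lies between $(1-a)H_a-aw$ and $(1-a)H_a$. Comparing derivatives with chords,
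$$\mu(\tfrac23)\ge3\big(\zeta(\tfrac23)-\zeta(1)\big)\ge H_1+gm-2w,\qquad\mu(2)\le\zeta(1)-\zeta(2)\le H_1+2w.$$
So $a_H>\frac23$ for large $m$, and $\mu$ drops by $\Omega(m)$ on $[\frac23,\min\{a_H,2\}]$. Hence $\sigma^2=\Omega(m)$ somewhere on this interval. The derivative bound transfers this to $a=\alpha$. From now on $a=\alpha$, and $w+1=O(\sigma)$.

**Step 2: point masses.** This is the classical Fourier argument for lattice sums, needed only at this tilt and only up to constants. Let $\psi=\prod_i\psi_i$. For $|\theta|\le\theta_1$, Taylor's formula gives
$$|\psi(\theta)|\le e^{-\sigma^2\theta^2/2+\beta|\theta|^3/6}\le e^{-\sigma^2\theta^2/4}.$$
On the band, $|\psi|\le e^{-\Lambda/2}\le\eta/\sigma$. Fourier inversion gives $q(t)\le2\eta/\sigma$. By (7), $\mathcal M=O(1/\sigma)$, and since $\max\mathcal M\ge1/\ell$, also $\sigma=O(\ell)$.

Let $X,X'$ be independent with law $q(\cdot)$. Uniformly in $d\in\eta\mathbb Z$,
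$$\frac\sigma\eta\Pr[X-X'=d]=\frac1{2\pi}\int_{|y|\le\pi\sigma/\eta}|\psi(y/\sigma)|^2\cos\frac{yd}\sigma\,dy=\frac{e^{-d^2/4\sigma^2}}{2\sqrt\pi}+o(1).$$
Indeed, the band contributes at most $e^{-\lambda m/2}$. On the rest, $|\psi(y/\sigma)|^2$ is dominated by $e^{-y^2/2}$ and tends to $e^{-y^2}$, by Lyapunov's central limit theorem and $\beta/\sigma^3\to0$. Consequently
$$\Pr[X-X'=d]=\Omega(\eta/\sigma)\quad\text{for }|d|\le w+1.\tag{10}$$

**Step 3: shifted moments.** For grid points $|v|\le w$, put $\Psi(v)=\sum_t\tilde\pi(t)M(t+v)^\rho$. By (7) and (10), $\mathbb E_q\mathcal M(\tilde S+v)=\Omega(1/\sigma)$. Apply (8) to $\phi=\mathcal M(\tilde S+v)/\max\mathcal M$ and use $\phi^\rho\ge\phi$. This gives
$$\Psi(v)=Z'Z^\rho e^{\alpha\rho v}\,\mathbb E_{q'}\big[\mathcal M(\tilde S+v)^\rho\big]=\Theta\big(Z'Z^\rho e^{\alpha\rho v}\sigma^{-\rho}\big).\tag{11}$$
Truncation, including the added term, changes the expectation in (11) by $O(\epsilon^\rho)$. That is a relative change of $O((\epsilon\ell)^\rho)=O(\eta)$. By (6), with or without truncation,
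$$E_\rho\le\ln\frac{\Psi(w)}{\Psi(-w)}+O(\eta).$$

For $w\ge1$, this is $O(w)$ by (11). For $w<1$, use $\tilde\pi(t)\le e^wZe^{-\alpha\rho t}\cdot2\eta/\sigma$ on the nonnegative terms of $\Psi(w)-\Psi(-w)$, and shift the summation index:
$$\Psi(w)-\Psi(-w)\le4e^w\sinh(\alpha\rho w)\,\frac{Z^{1+\rho}}\sigma\ \eta\sum_{t\in\eta\mathbb Z}\mathcal M(t)^\rho.$$

By (7), $(1-e^{-\alpha\eta})\mathcal M$ is the law of $X$ plus an independent geometric variable of variance $O(1)$. Let $t_0$ be its mean and $\omega(t)=\sigma^2+(t-t_0)^2$. Then $\eta\sum\mathcal M=O(1)$. Cauchy–Schwarz, as in the standard proof of Carlson's inequality, gives
$$\Big(\eta\sum\sqrt{\mathcal M}\Big)^2\le\Big(\eta\sum\omega\mathcal M\Big)\Big(\eta\sum\frac1\omega\Big)=O(\sigma^2)\cdot O(1/\sigma).$$
For both values of $\rho$ we obtain $\Psi(w)-\Psi(-w)=O(wZ^{1+\rho}\sigma^{-\rho})$, which is $O(w\,\Psi(-w))$ by (11).

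Thus $E_\rho=O(w)$ in all cases. By (1) and (H), $f_\eta(\frac12)=\Theta(m\bar H_{2/3})$ and $w=o(f_\eta(\frac12))$. Now (2) and (4) give $B=O(C(s)\eta)$.

**Step 4: the lower bound.** Take $\rho=1$. By (6),
$$E_1\ge\ln\frac{\Psi(-\eta)}{\Psi(-w)+1}-O(\eta).$$
Here $\eta=o(w)$. The added $1$ also contributes $o(w)$, because $\Psi(-w)\ge e^{f(1)-O(w)}=e^{\Omega(m)}$ while $w\ge e^{-o(m)}$.

If $w$ exceeds a large constant, (11) gives $E_1=\Omega(w)$. Otherwise (10) and (11) give
$$\Psi(-\eta)-\Psi(-w)\ge Z^2\sum_{0<d<w}e^{-d/2}\Pr[X-X'=d]=\Omega\big(w\,\Psi(-w)\big),$$
and again $E_1=\Omega(w)$. Hence $B\ge E_1/f_\eta(\frac12)=\Omega(\eta/\bar H_{2/3})$. For bounded alphabets $s\le\ln N/f(\frac12)=O(1)$, so this is $\Omega(C(s)\eta)$. ∎
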